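# Finding Planted Partitions below the Kesten–Stigum Bound using Hollowed Markov Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the clusters of a sparse, balanced planted partition can be before Markov Clustering (MCL) loses them. Let the clusters have constant density and size $d^\kappa$, where $d$ is the expected number of spurious edges at a vertex, and let $r>1$ be the inflation exponent. The threshold for exact recovery is (a) $\kappa=1-\frac1{2r}$ for ordinary MCL, which is always worse than the Kesten–Stigum exponent $1/2$, and (b) $\kappa=1/(r^t+\frac r{2r-1})$ if the diagonal of the matrix is erased once, in iteration $t$, which is always better and tends to $0$ with $t$. We also find the threshold when the diagonal is erased in each of the first $t$ iterations. It never falls below $\frac1{2r}$. Our lower bounds show that, below each threshold, the algorithm outputs only singletons.

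## 1. Introduction

The goal of this paper is to measure what the nonlinear step of Markov Clustering achieves when clusters are numerous, small, and buried in spurious edges.

In the planted partition model, two vertices are joined with probability $p$ if they share a cluster, and with probability $q$ otherwise. Motivated by near-duplicate detection, Bshouty and Long (2010) gave a nearly linear time algorithm, Subsquare, that finds every cluster of size $\Omega(\max\{qn,\log n\})$ when $p\ge1/2$. The only competitor of comparable accuracy on their synthetic data was MCL (van Dongen, 2000; Enright et al., 2002), though at its default setting it leaned too far toward precision.

MCL repeatedly squares a stochastic matrix, raises the entries to a power $r>1$, and renormalizes. So both algorithms apply a nonlinear function to counts of walks of length two. But Subsquare only compares distinct vertices, while MCL also feeds the diagonal of the square back into its iteration. We ask how small a cluster MCL can find, and how much of the answer is due to the diagonal.

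Write $d=qn$, and let the clusters have size $d^\kappa$. The guarantee for Subsquare corresponds to $\kappa=1$. The Kesten–Stigum bound, the usual benchmark for spectral methods (Decelle et al., 2011; Krzakala et al., 2013), corresponds to $\kappa=1/2$. For every $r>1$, and for $d$ ranging from a power of $\log n$ to a small power of $n$, we prove the following thresholds.

| Diagonal erased | Threshold $\kappa^*$ | At the default $r=2$ |
|---|---|---|
| never | $1-\frac1{2r}$ | $\frac34$ |
| in iterations $1,\dots,t$ | $\frac1{2r}+(1-\frac1r)(2r)^{-t}$ | $\frac38,\frac9{32},\frac{33}{128},\dots\to\frac14$ |
| in iteration $t$ only | $1/(r^t+\frac r{2r-1})$ | $\frac38,\frac3{14},\frac3{26},\dots\to0$ |

Thus one erasure carries MCL across the Kesten–Stigum bound, and one late erasure does better than any fixed number of initial ones. Ordinary MCL fails by splitting clusters, and does so sooner for larger $r$. This agrees qualitatively with the experiments of Bshouty and Long, although their clusters are too small for our asymptotics to apply.

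Van Dongen (2000; 2008) studied the structure of the MCL iterates and proved fast convergence near idempotent limits. Our Lemma 2 is a local statement of that kind. Satuluri and Parthasarathy (2009) addressed the fragmentation of clusters with a different modification, which they evaluated experimentally. We know of no published recovery threshold for MCL in the planted partition model. For label propagation, another nonlinear heuristic, Kothapalli et al. (2012) proved recovery under conditions that include cluster size above $8qn/p^2$.

Recovery below the Kesten–Stigum bound is known to be possible by other means when there are many more than $\sqrt n$ clusters (Chin et al., 2025; Carpentier et al., 2025). In our regime, thresholding exact counts of common neighbors is enough. Our contribution is to determine exactly when the MCL iteration, which is given no such cutoff, achieves it.

Erasing the diagonal, or *hollowing*, is a familiar way to debias a Gram matrix before taking its eigenvectors (Florescu & Perkins, 2016; Abbe et al., 2022). Its effect here is different. Roughly, once the diagonal dominates, squaring leaves the shape of the off-diagonal part unchanged, while inflation keeps sharpening it. So, as MCL collapses to the identity, the partition becomes clearer in the vanishing entries, and one erasure exposes it. If the diagonal is erased every time, the neighborhoods of individual vertices act as rival clusters. To make this precise we reduce the iteration to a deterministic recursion on words in two letters. The counting of cancellations is in the spirit of Haagerup (1979).

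## 2. The Problem and Results

### 2.1. Planted partition model

A set $V$ of $n$ vertices is partitioned into clusters. Pairs become edges of $G$ independently, with probability $p$ inside a cluster and $q$ between clusters (Condon & Karp, 2001). Fix $p\in(0,1]$ and $\kappa>0$, put $d=qn$ and $k=d^\kappa$, and let $n\to\infty$. Call the instance *$\gamma$-sparse* if every cluster has $(1+o(1))k$ vertices,
$$\min\{d,k\}/\log n\to\infty,\qquad\text{and}\qquad d\le n^\gamma .$$
Unlike Bshouty and Long, we require the clusters to have nearly equal sizes.

### 2.2. The Algorithm

The parameters are a constant $r>1$ and a fixed finite set $H$ of iterations. Ordinary MCL is the case $H=\emptyset$. We analyze the exact iteration, without the pruning of small entries used in implementations.

> 1. Add a loop at each vertex, and let $M_0$ be the transition matrix of the random walk on the resulting graph.
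> 2. For $j=1,2,\dots$, obtain $M_j$ as follows:
>    - square $M_{j-1}$;
>    - if $j\in H$, set the diagonal to zero;
>    - raise each entry to the power $r$, and divide each row by its sum.
> 3. If $M_j\to M_\infty$, join $u$ and $v$ whenever $M_\infty(u,v)>0$, and output the connected components.

*Figure 1.* Hollowed Markov Clustering.

### 2.3. Main results

Let $\tau=r/(2r-1)$. From now on, $H$ is $\emptyset$, $\{1,\dots,t\}$ or $\{t\}$ for some $t\ge1$, and $\kappa^*$ is, respectively,
$$1-\frac1{2r},\qquad \frac1{2r}+\frac{1-1/r}{(2r)^t},\qquad\text{or}\qquad \frac1{r^t+\tau}.$$

**Theorem 1** *If $\kappa>\kappa^*$, there are constants $\gamma>0$ and $J$ such that, on $\gamma$-sparse instances, with probability $1-o(1)$:*

*(a) $M_J(u,v)$ is $(1+o(1))/k$ whenever $u$ and $v$ share a cluster, and $o(1/k)$ otherwise;*

*(b) the matrices $M_j$ converge, and the output is exactly the planted partition.*

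Section 4 shows that $\kappa^*$ cannot be lowered.

By (a), the algorithm can be arrested after $J$ iterations and the clusters read from the rows. This takes $nd^{O(1)}$ arithmetic operations, which is nearly linear when $d$ is polylogarithmic.

## 3. The analysis

We write $x\ll y$ if $x\le d^{-\epsilon}y$ for some constant $\epsilon>0$, and $x\lesssim y$ if $x\le d^{o(1)}y$. Estimates are uniform over vertices. Except in Lemma 2, constants may depend on the iteration number, which will be bounded. Put
$$\Delta=\max\{d,k^2\},\qquad \rho=\Delta^{-1/2},$$
so that $k\rho\le1$ and $d\rho^2\le1$. Since $r>1$,
$$\tfrac12<\tau<1,\qquad r(2\tau-1)=\tau,\qquad 2-r<\tau. \tag{1}$$

The first lemma handles all but the first few iterations.

**Lemma 2** *Let $M$ be a stochastic matrix that is positive on $S\times S$, and let*
$$\xi=\max_{u,u',v\in S}\log\frac{M(u,v)}{M(u',v)},\qquad \eta=\max_{u,v\in S}\frac{M(u,V\setminus S)}{M(u,v)}.$$
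*If $\xi$ and $\eta$ are below a positive constant depending only on $r$, then under iterations without erasure the rows indexed by $S$ converge to a common vector supported in $S$.*

**Proof:** Let $Q=M^2$ and $y_v=\min_{x\in S}M(x,v)$. For $x,v\in S$ we have $M(x,V\setminus S)=O(\eta y_v)$. Hence, for $u,v\in S$,
$$Q(u,v)=y_v+\sum_{x\in S}M(u,x)\big(M(x,v)-y_v\big)+O(\eta y_v).$$
The sum is $O(\xi y_v)$, and changing $u$ changes it by a factor of at most $e^\xi$. So
$$Q(u,v)=(1+O(\xi+\eta))M(u,v),\qquad Q(u,v)/Q(u',v)=1+O(\xi^2+\eta).$$
Also, $Q(u,V\setminus S)\le2\max_{x\in S}M(x,V\setminus S)=O(\eta\min_v y_v)$. A sum of $r$th powers is at most the $r$th power of the sum, so the next iterate has $\eta'=O(\eta^r)$ and $\xi'=O(\xi^2+\eta)$. Thus $\xi$ and $\eta$ tend to $0$.

For fixed $u,v,v'\in S$, the numbers $g_j=\log(M_j(u,v)/M_j(u,v'))$ satisfy $g_{j+1}=rg_j+o(1)$ as $j\to\infty$. Such a sequence tends to $0$, $+\infty$ or $-\infty$, so row $u$ converges. The limit is supported in $S$ because $\eta\to0$, and is independent of $u$ because $\xi\to0$. ■

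Next we describe the early iterations in terms of walks.

**Definition 3** *An* I-step *joins two distinct vertices of one cluster, adjacent or not. An* N-step *follows an edge between clusters. A* walk *is a sequence of steps with no two consecutive I-steps and no step that is immediately reversed. Its* type *is the corresponding word in I and N. Its* pattern *also records which I-steps are edges.*

For a type $\omega$, let $\ell$ and $m$ count its N's and I's, let $L=\ell+m$, and let $\mathrm{vol}(\omega)=d^\ell k^m$. The empty type is $\varnothing$. Call $\omega$ *outer* if $\ell\ge1$. Only $\varnothing$ and I are not outer.

A *factorization* of $\omega$ is a pair of types $(\omega_1,\omega_2)$ of one of two kinds, where $\bar\chi$ is the reversal of a possibly empty word $\chi$:

- *plain:* $\omega=\alpha\beta$, $\omega_1=\alpha\chi$, $\omega_2=\bar\chi\beta$, with multiplicity $\mathrm{vol}(\chi)$;
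- *split:* $\omega=\alpha\mathrm I\beta$, $\omega_1=\alpha\mathrm I\chi$, $\omega_2=\bar\chi\mathrm I\beta$, with multiplicity $k\,\mathrm{vol}(\chi)$.

Let $w$ be a finitely supported nonnegative function on types. The *term* of a factorization is $w(\omega_1)w(\omega_2)$ times the multiplicity. Let $(w*w)(\omega)$ be the largest term among the factorizations of $\omega$.

Let $w_0$ be $1$ on $\varnothing$, I and N, and $0$ elsewhere. Define
$$w_j=(w_{j-1}*w_{j-1})^r,\qquad\text{with $w_j(\varnothing)$ reset to $0$ if $j\in H$.}$$
Only ratios of weights matter, so we rescale $w_j$ freely.

Every nonzero weight is a power of $d$ whose exponent does not depend on $n$ or $\gamma$. The number of iterations required below therefore depends only on $r$, $\kappa$ and $H$. We take $J$ to be this number, put $R=2^J$, and only then choose $\gamma$.

Contract each cluster to a node, obtaining a multigraph $\hat G$ whose edges are the edges between clusters. An edge is *dirty* if it lies on a cycle of $\hat G$ of length at most $2R$. A walk is *dirty* if it uses a dirty edge, and *clean* otherwise.

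**Lemma 4** *If $\gamma$ is small enough, the following hold with probability $1-o(1)$.*

*(a) Up to factors $1+o(1)$, each vertex has $d$ neighbors outside its cluster, and $pk$ neighbors and $(1-p)k$ non-neighbors inside. For any two vertices of a cluster, the number of other members adjacent to exactly a prescribed $i$ of the two is $(1+o(1))p^i(1-p)^{2-i}k$.*

*(b) Each vertex meets at most two dirty edges. For all $u,v$ there are $O(1)$ walks of length at most $R$ from $u$ to $v$, and at most one is clean.*

**Proof:** Part (a) follows from Chernoff bounds and a union bound.

For $s\le4R+1$, the expected number of subgraphs of $\hat G$ with $s$ nodes and $s+1$ edges is $O(n^s(k^2q)^{s+1})=O((k^2d)^{s+1}/n)$. This is $o(1)$ for small $\gamma$. A ball of radius $R$ with two cycles would contain such a subgraph, formed by two edges outside a breadth-first tree and the tree paths to their ends. So each ball has at most one cycle, which gives the bound on dirty edges.

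A walk from $u$ to $v$ is determined by its N-steps, and these form a non-backtracking walk in $\hat G$. In a ball with at most one cycle, there are $O(R)$ such walks of length at most $R$ with given ends. The union of any two contains a cycle of length at most $2R$, so one of the two is dirty. ■

We assume these properties from now on.

**Lemma 5** *For each $j\le J$ we can write $M_j(u,v)=\sum_\pi x(\pi)$, summing nonnegative numbers over the walks $\pi$ from $u$ to $v$ of length at most $2^j$, so that the following hold for some scale $c>0$ and some function $W$ of the pattern alone.*

*(a) $x(\pi)\lesssim W(\pi)$, and $x(\pi)=(1+o(1))W(\pi)$ if $\pi$ is clean.*

*(b) If $\pi$ has type $\omega$, then $W(\pi)=O(cw_j(\omega))$. If also all its I-steps are edges, then $W(\pi)=\Theta(cw_j(\omega))$.*

*Moreover, $c\max_\omega w_j(\omega)\mathrm{vol}(\omega)=\Theta(1)$.*

**Proof:** For $M_0$, take $W=1/(d+pk)$ on empty walks and single edges, and $W=0$ elsewhere. We check that each operation preserves the representation.

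*Squaring.* Given walks $\pi_1$ from $u$ to $y$ and $\pi_2$ from $y$ to $v$, cancel the longest final part of $\pi_1$ that $\pi_2$ retraces. If two I-steps then meet, merge them. The result is a walk $\pi$ from $u$ to $v$. The types of $\pi_1,\pi_2$ form a factorization of its type, which is split exactly when a merge occurred.

Conversely, fix $\pi$ and the patterns of $\pi_1,\pi_2$. A pair is specified by choosing the vertex where the merged steps meet, if there is one, and then choosing the cancelled part step by step. By Lemma 4(a), the number of pairs is $1+o(1)$ times a quantity depending only on the three patterns. This quantity is at most of the order of the multiplicity, and is of exactly that order if no pattern contains a non-edge.

Let the new $x(\pi)$ be the sum of $x(\pi_1)x(\pi_2)$ over all pairs giving $\pi$. Define the new $W$ by the corresponding sum over patterns, using these quantities as counts. If $\pi$ is clean, Lemma 4(b) shows that only an $O(1/d)$ fraction of the pairs with given patterns contain a dirty walk. So (a) and (b) hold with $w*w$ in place of $w$.

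*Erasing.* Set $x=0$ on closed walks and $W=0$ on empty walks. The only clean closed walks are empty.

*Powering.* Fix $u,v$. Let $x_0$ be the value of the clean walk, or $0$ if there is none, and let $x_1$ be the total value of the dirty walks. If $x_1\le x_0/\log d$, assign all of $(x_0+x_1)^r$ to the clean walk. Otherwise assign $x_0^r$ to it, and assign the remainder to the heaviest dirty walk $\pi$. The remainder is $\lesssim x(\pi)^r$, because there are only $O(1)$ walks. Replace $W$ by $W^r$.

*Normalizing.* The number of walks from $u$ with a given pattern is independent of $u$ up to a factor $1+o(1)$, and an $O(1/d)$ fraction of them are dirty. The number is $O(\mathrm{vol}(\omega))$, and is $\Theta(\mathrm{vol}(\omega))$ if the pattern has no non-edge. So all row sums agree up to $1+o(1)$, and are $\Theta(c\max_\omega w(\omega)\mathrm{vol}(\omega))$. Dividing by them preserves (a) and (b) and gives the last claim. ■

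It remains to study the recursion. For a weight function $w$, write
$$a=w(\varnothing),\quad b=w(\mathrm I),\quad \lambda=\max\{a,kb\},\quad h=\max_{\omega\text{ outer}}w(\omega)\rho^{-\ell}k^m .$$
The next lemma says that the clusters separate from one another once $h\ll\lambda$.

**Lemma 6** *Suppose that there is no erasure after iteration $i$, and that $w_i$ has $h\ll\lambda$. There are numbers $\theta_i\ll\rho$ and $\theta_{j+1}=\rho(\theta_j/\rho)^r$ such that, for $j\ge i$, with $w=w_j$, its value of $\lambda$, and $\theta=\theta_j$, every type satisfies*
$$w(\omega)\le\lambda\theta^\ell k^{-m},\qquad (w*w)(\omega)\le\lambda^2\theta^\ell k^{-m}. \tag{2}$$
*After boundedly many iterations, $c\lambda=\Theta(1)$ and the walks of outer type carry mass $o(1/k)$ in each row of $M_j$.*

**Proof:** The first inequality holds at $j=i$ with $\theta_i=\rho(h/\lambda)^{2^{-i}}$, since types of positive weight have length at most $2^i$. Given the first inequality, a plain or split term is at most
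$$\lambda^2\theta^\ell k^{-m}\,(d\theta^2)^{\ell(\chi)}k^{-m(\chi)},$$
which gives the second.

Since $(w*w)(\varnothing)\ge a^2$ and $(w*w)(\mathrm I)\ge kb^2$, the next iterate has $\lambda'\ge k^{1-r}\lambda^{2r}$. Its weight on an outer type is therefore at most $\lambda'(k^{r-1}\theta^r)^\ell k^{-m}$. As $k\le1/\rho$, this completes the induction.

After boundedly many iterations, $\theta\le1/(kd^2)$. Then $w(\omega)\mathrm{vol}(\omega)\le\lambda/(kd)$ for outer $\omega$, and Lemma 5 gives the last claim. ■

**Lemma 7** *Suppose that there is no erasure after iteration $i$, and that $w_i$ has $\max\{a,h\}\ll k^\tau b$. Then the conclusions of Theorem 1 hold.*

**Proof:** Lemma 6 applies. Let
$$X=\frac ab,\qquad Y=\max_{\omega\text{ outer}}\frac{w(\omega)^2\mathrm{vol}(\omega)}{kb^2}.$$
Initially $X\ll k^\tau$ and $Y\le h^2/(kb^2)\ll k^{2\tau-1}$. Consider an iteration that starts with $X\ll k^\tau$ and $Y\ll k^{2\tau-1}$, and let $f=w*w$. Then $\lambda=kb$, so (2) gives $f(\mathrm I)=kb^2$, and $f(\omega)\le f(\mathrm I)$ for outer $\omega$.

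We claim that $Y$ does not increase. The term of a factorization of $\omega$, multiplied by $\sqrt{\mathrm{vol}(\omega)}$, equals
$$w(\omega_1)\sqrt{\mathrm{vol}(\omega_1)}\cdot w(\omega_2)\sqrt{\mathrm{vol}(\omega_2)},$$
with an extra factor $\sqrt k$ in the split case. If $\omega$ is outer, so is one of its factors, say $\omega_2$, which contributes at most $b\sqrt{kY}$. By (2), the other contributes at most $\lambda k^{-m(\omega_1)/2}$, and $m(\omega_1)\ge1$ in the split case. Hence $(f(\omega)/f(\mathrm I))^2\mathrm{vol}(\omega)\le kY$. Raising the ratio to the power $r$ cannot increase it, which proves the claim.

Also $f(\varnothing)\le\max\{a^2,kb^2,kb^2Y\}$, so
$$X'\le\max\{X^2/k,\,1,\,Y\}^r .$$
By (1), $(X^2/k)^r=k^\tau(X/k^\tau)^{2r}$ and $Y^r\ll k^\tau$, so both bounds persist. By (2), $Y\le kd\theta^2$, which is at most $1$ after boundedly many iterations. After boundedly many more, $X\le1$, and the last claim of Lemma 6 holds as well.

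At that point Lemma 5 describes the block of $M_j$ on each cluster. Up to errors $o(1/k)$, it has one value on the diagonal, a value $W_1$ on edges, and a value $W_2$ on non-edges. All three are $O(1/k)$, and each row has mass $o(1/k)$ outside the cluster. The row sums give $k(pW_1+(1-p)W_2)=1+o(1)$.

By Lemma 4(a), the off-diagonal entries of the corresponding block of $M_j^2$ are
$$k(pW_1+(1-p)W_2)^2+o(1/k)=(1+o(1))/k,$$
and its diagonal entries are $O(1/k)$. The same is then true of $M_{j+1}$. In $M_{j+2}$, all entries of the block are $(1+o(1))/k$. The outside mass remains $o(1/k)$ in both iterations. This proves (a), and Lemma 2, applied to each cluster, proves (b). ■

We now turn to the effect of an erasure.

**Definition 8** *A weight function is* $\delta$-thin *if $w(\omega)\le\delta\rho^{L-2}$ for every outer type, and $w(\mathrm N^L)\le\delta\rho^{L-1}$ for every odd $L$.*

**Lemma 9** *Let $k\le K\le1/\rho$ and $\delta\le\rho$. Let $w$ be $\delta$-thin, with $w(\varnothing)=0$ and $w(\mathrm I)\le1$. Put $f=w*w$ and $\mu=\max\{\Delta\delta^2,K^2/\Delta\}$, so that $K\delta\le\mu\le1$. Then:*

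*(a) For outer $\omega$, either $f(\omega)\le\mu\rho^{L-2}$, or else $L\ge3$, $m\ge1$ and $f(\omega)\le\delta\rho^{L-3}$. For odd $L$, $f(\mathrm N^L)\le\mu\rho^{L-1}$.*

*(b) The function $(f/K)^r$ has $h\le\Delta(\mu/K)^r$.*

*(c) $f(\varnothing)\le\max\{k,\Delta^2\delta^2\}$.*

*(d) If $w(\omega)\le K\rho^L$ whenever $L\ge3$, then $f(\mathrm I)\le K$.*

**Proof:** Let $s$ be the length of $\chi$, so that $\mathrm{vol}(\chi)\le\rho^{-2s}$. If both factors are outer, a plain term is at most
$$\delta^2\rho^{L+2s-4}\rho^{-2s}=\Delta\delta^2\rho^{L-2}, \tag{3}$$
and a split term is at most $k\rho$ times this.

If $\omega=\mathrm N^L$ with $L$ odd, every factorization is plain, and (3) improves by a factor $\rho$. Indeed, either $\chi$ contains no I, so that one factor is an odd power of N, or it contains one, and the bound on $\mathrm{vol}(\chi)$ improves by $k/\Delta\le\rho$.

Suppose next that one factor is I, say $\omega_1$, and that the other is outer. There are three possibilities.

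- The factorization is split and $\omega_2=\omega$. The term is at most $k\delta\rho^{L-2}\le\mu\rho^{L-2}$.
- It is plain with $\chi=\mathrm I$ and $\omega_2=\mathrm I\omega$. The term is at most $k\delta\rho^{L-1}\le\mu\rho^{L-1}$.
- It is plain with $\chi$ empty and $\omega=\mathrm I\omega_2$. The term is at most $\delta\le\mu$ if $L=2$, and at most $\delta\rho^{L-3}$ if $L\ge3$.

Only the second can produce a power of N. This proves (a).

Since $\delta\le\mu/k$ and $\rho\le1/k$, part (a) gives $f(\omega)/\mu\le\min\{1,\Delta\rho^\ell k^{-m}\}$ for outer $\omega$. The same bound holds for $(f(\omega)/\mu)^r$, which proves (b).

For $\omega\in\{\varnothing,\mathrm I\}$, a nonzero term has two outer factors or is the term of $(\mathrm I,\mathrm I)$, which is at most $k$. So (c) follows from (3).

For (d), a split term with outer factors is at most $k\Delta\delta^2\le k$. Up to reversal, a plain one has factors $\mathrm I\chi$ and $\bar\chi$. It is at most $\delta^2d\le1$ if $s=1$, and at most $K\rho^{s+1}\cdot\delta\rho^{s-2}\cdot\rho^{-2s}\le K$ if $s\ge2$. ■

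Suppose that $H\ne\emptyset$ and $\kappa<1/2$, so that $\Delta=d$. Let $z=r^t$ if $H=\{t\}$, and $z=r$ if $H=\{1,\dots,t\}$. Put
$$K=\max\{k,d^{1/(2z)}\}.$$
If $H=\{t\}$, let $\sigma=K^{-z}$. If $H=\{1,\dots,t\}$, let $\sigma=\sigma_t$, where $\sigma_1=K^{-r}$ and $\sigma_{j+1}=(d\sigma_j^2/K)^r$. In both cases $\sigma\le\rho$, with equality if $K>k$.

The thresholds come from comparing $d\sigma$ with $K^\tau$. In the first case, $d\sigma/K^\tau=d/K^{z+\tau}$. In the second, induction gives $d\sigma^2=(d/K^{2r})^g$, where $g=((2r)^t-1)/(2r-1)$. Therefore
$$(d\sigma/K^\tau)^2=d^{1+g}/K^{2rg+2\tau},\qquad\text{and}\qquad \frac{1+g}{2rg+2\tau}=\kappa^*.$$
In both cases $1/(2z)<\kappa^*\le1/(r+\tau)<1/2$. So $K$ and $k$ lie on the same side of $d^{\kappa^*}$, and
$$d\sigma\ll K^\tau\ \text{ if }\kappa>\kappa^*,\qquad d\sigma\gg K^\tau\ \text{ if }\kappa<\kappa^*. \tag{4}$$

**Lemma 10** *Let $H\ne\emptyset$ and $\kappa<1/2$. After rescaling, $w=w_t$ has these properties:*

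- *$w(\mathrm I)\le1$, with equality if $K=k$;*
- *$w(\mathrm{NN})\ge\sigma$;*
- *$w$ is $\max\{\sigma,(K/d)^r\}$-thin;*
- *$w(\omega)\le K\rho^L$ whenever $L\ge3$.*

**Proof:** For the last property it suffices to show
$$w(\omega)\le\rho^{1+z(L-2)}\qquad(L\ge3), \tag{5}$$
because $K\ge\rho^{-1/z}$ and
$$1+z(L-2)-(L-1/z)=(z-1)(L-3)+z+1/z-2\ge0.$$

*The case $H=\{t\}$.* Let $B(\omega)$ be $\rho^L$ for even $L$, $\rho^{L+1}$ for odd powers of N, and $k\rho^{L+1}$ for all other types of odd length. We claim that $B^y*B^y\le B^y$ for every $y\ge1$.

Let $s$ again be the length of $\chi$. A split term is at most $k\rho^{y(L+1)}$, which suffices because $\omega$ then contains an I. A plain term is at most $\rho^{y(L+2s)-2s}\le\rho^{yL}$. If $L$ is odd, one factor has odd length, which gains a further factor $(k\rho)^y$.

If $\omega$ is an odd power of N, we need to gain $\rho^y$. Either one factor is also an odd power of N, or $\chi$ contains an I. The first case is immediate. In the second, $\mathrm{vol}(\chi)\le\rho^{1-2s}$, and $2s(y-1)+1\ge y$. This proves the claim.

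Now $(w_0*w_0)/d\le B$, with equality at $\varnothing$, I and NN. Also, $w*w\ge w$ whenever $w(\varnothing)=1$. By induction, after rescaling, $w_t\le B^z$ with equality at I and NN.

Multiply by $(d/K)^z$. Then $w(\mathrm I)=(k/K)^z$ and $w(\mathrm{NN})=\sigma$. Further, $w(\omega)\le\sigma\rho^{z(L-2)}$ for $L\ge2$, and $w(\mathrm N^L)\le\sigma\rho^{z(L-1)}$ for odd $L$. This gives thinness and (5).

*The case $H=\{1,\dots,t\}$.* We use induction on $t$, the case $t=1$ having just been proved. Apply Lemma 9 to $w=w_j$. Here $\mu=\max\{d\sigma_j^2,K^2/d\}$. Let $w'=(f/K)^r$, with its weight at $\varnothing$ erased, and let
$$\delta'=(\mu/K)^r=\max\{\sigma_{j+1},(K/d)^r\}.$$

The first property follows from $kw(\mathrm I)^2\le f(\mathrm I)\le K$. The second follows from $f(\mathrm{NN})\ge d\,w(\mathrm{NN})^2$. Lemma 9(a) shows that $w'$ is $\delta'$-thin, since its second alternative gives
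$$w'(\omega)\le(\mu\rho^{L-3}/K^2)^r\le\delta'K^{-r}\rho^{L-3}\le\delta'\rho^{L-2}.$$
Finally, both alternatives give $f(\omega)\le\rho^{L-2}$ for $L\ge3$. Together with $K^{-r}\le\rho$, this gives (5). ■

**Proof of Theorem 1:** Suppose first that $H=\emptyset$. The only outer types of positive weight in $w_1$ are N, NN, NI and IN, each of weight $1$. So $w_1$ has
$$a=\max\{d,k\}^r,\qquad b=k^r,\qquad h\le\Delta. \tag{6}$$
Since $\kappa>\kappa^*=1/(2\tau)$, we have $d\ll k^{2\tau}$ and $\Delta=k^2$. By (1), $\max\{a,h\}\ll k^\tau b$, and Lemma 7 applies.

Now let $H\ne\emptyset$. We claim that $w_t$, scaled so that $w_t(\mathrm I)=1$, is $\delta$-thin for some $\delta$ with $\Delta\delta\ll k^\tau$.

If $\kappa<1/2$, then $K=k$. The claim follows from Lemma 10, from (4), and from $d(k/d)^r\le k^{2-r}\ll k^\tau$.

If $\kappa\ge1/2$, then $\rho=1/k$. It suffices to show that every $w_j$ with $j\ge1$, scaled in this way, is $k^{-r}$-thin. This is true of $w_1$. Suppose it is true of $w$. Then $(w*w)(\mathrm I)\ge\max\{k,a\}$. Consider the terms for an outer type $\omega$, divided by $(w*w)(\mathrm I)$.

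- A term with an empty factor is at most $w(\omega)$.
- By Lemma 9(a), with $K=k$ and $\mu=1$, any other term is at most $\rho^{L-2}/k$, and at most $\rho^{L-1}/k$ for an odd power of N.

Taking $r$th powers gives thinness again, and the claim follows.

Apply Lemma 9 to $w_t$ with $K=k$. Since $\Delta\delta<k$, we have $\mu=k^2/\Delta$. So $w_{t+1}=(f/k)^r$ has
$$b\ge1,\qquad a\le\max\{1,\Delta^2\delta^2/k\}^r\ll k^\tau,\qquad h\le\Delta(k/\Delta)^r\le k^{2-r}\ll k^\tau.$$
Lemma 7 completes the proof. ■

## 4. Lower bounds

**Theorem 11** *If $\kappa<\kappa^*$, there is a constant $\gamma>0$ such that, on $\gamma$-sparse instances, with probability $1-o(1)$, the matrices $M_j$ converge to the identity. The output then consists of $n$ singletons.*

**Proof:** We first find an iteration, with no erasure after it, at which
$$a\gg k^\tau b\qquad\text{and}\qquad h\ll\lambda. \tag{7}$$

If $H=\emptyset$, use (6). Since $d\gg k^{2\tau}$, we have $a/b=(d/k)^r\gg k^\tau$. Also $h\le\Delta\ll\max\{d^r,k^{r+1}\}=\lambda$.

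If $H\ne\emptyset$, then $\kappa<1/2$. Scale $w_t$ as in Lemma 10, and apply Lemma 9, with $\mu=\max\{d\sigma^2,K^2/d\}$. The factorization $(\mathrm{NN},\mathrm{NN})$ gives $f(\varnothing)\ge d^2\sigma^2$, while $f(\mathrm I)\le K$. By (4) and (1), the function $w_{t+1}=(f/K)^r$ has $b\le1$ and
$$a\ge(d^2\sigma^2/K)^r\gg K^\tau\ge k^\tau b.$$
It also has $h\le d(\mu/K)^r$. If $\mu=d\sigma^2$, this gives $h\le d^{1-r}a$. Otherwise $\sigma<K/d\le\rho$, so $K=k$ and $b=1$, and then $h\le k(k/d)^{r-1}\ll kb$. Either way, (7) holds.

Lemma 6 now applies. At any later iterate $w$, let $X=a/b$. We have $(w*w)(\varnothing)\ge a^2$, and (2) gives $(w*w)(\mathrm I)\le\lambda^2/k$. Therefore
$$X'\ge k^\tau(X/k^\tau)^{2r}\ \text{ if }X\le k,\qquad X'\ge k^r\ \text{ if }X\ge k.$$
Since $X\gg k^\tau$ initially, after boundedly many iterations $X\ge k^r$, and this persists. Then $\lambda=a\gg kb$.

By Lemmas 5 and 6, after boundedly many more iterations the nonempty walks carry mass $o(1)$ in each row. Thus $M_j(u,u)=1-o(1)$ for every $u$. Lemma 2, applied to each set $S=\{u\}$, shows that $M_j$ converges to the identity. ■
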